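\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\GF}{\mathrm{GF}(2)}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\sgn}{sgn}

\title{The output rank needed for efficient binary matrix approximation in column-sum norm}
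\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fomin, Golovach, Panolan, and Simonov showed that the best approximation of a binary $m\times n$ matrix by a matrix of $\GF$-rank $r$, in the column-sum norm, can be found up to a factor $1+\eps$ in time $m^{\OO(1)}n^{\OO(2^{4r}\eps^{-4})}$. We ask how large the rank of the output must be if $r$ or $\eps$ is to leave the exponent, while the error is still compared with the optimum for rank $r$.

For fixed $\eps$ and growing $r$, time $f(r)(mn)^{\OO(1)}$ requires output rank $\Omega(r/\eps^2)$, unless $\mathrm{FPT}=\mathrm{W}[1]$. For fixed $r$ and $\eps\to0$, time $f(\eps)(mn)^{\OO(1)}$ requires output rank $\Omega(2^r\log(1/\eps))$, provided that, for some constant $\delta>0$, $K$-\textsc{Clique} on $N$ vertices cannot be solved in time $g(K)N^{\OO(K^\delta)}$. Both bounds are optimal up to constant factors: we give a deterministic algorithm with running time $f(r,\eps)(mn)^{\OO(1)}$ and output rank $\OO(\min\{r/\eps^2,\,2^r\log(2/\eps)\})$.
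\end{abstract}

\section{Introduction}\label{sec:intro}

Low-rank approximation replaces the columns of a data matrix by nearby points of a subspace of small dimension. When the data are binary and every column has to be represented well, a natural measure of error is the \emph{column-sum norm} $\|\bfA-\bfB\|_1$, the largest Hamming distance between a column of $\bfA$ and the corresponding column of $\bfB$. For a binary $m\times n$ matrix $\bfA$, let
\[
\opt_r(\bfA)=\min\{\|\bfA-\bfB\|_1 : \bfB\in\{0,1\}^{m\times n},\ \rank(\bfB)\le r\},
\]
where the rank is taken over $\GF$. Fomin, Golovach, Panolan, and Simonov~\cite{FGPS} obtained the first approximation scheme for this problem. It is randomized and runs in time $m^{\OO(1)}n^{\OO(2^{4r}\eps^{-4})}$, so the degree of the polynomial depends on both $r$ and $\eps$.

A standard way to speed up low-rank approximation is to allow the output a larger rank. We call a binary matrix $\bfB$ a \emph{$(1+\eps)$-approximation} for $(\bfA,r)$ if $\|\bfA-\bfB\|_1\le(1+\eps)\opt_r(\bfA)$, whatever its rank is. We determine how far this relaxation can go in removing either parameter from the exponent. Throughout, $\eps\in(0,1)$ is rational, $f$ and $g$ denote computable functions, and $\log$ is the binary logarithm. We have not optimized the constants.

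Our first result gives the price of removing $r$. The degree of the polynomial may depend on $\eps$ in any way.

\begin{theorem}\label{thm:r}
Let $\eps$ be fixed. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm with running time $f(r)(mn)^{\OO(1)}$ finds, for all sufficiently large $r$, a $(1+\eps)$-approximation of rank at most $2^{-31}r/\eps^2$.
\end{theorem}

The second result gives the price of removing $\eps$. Now the degree may depend on $r$. Part~(c) uses the Satisfiability Hypothesis (SH), in the following form~\cite[Lemma~2.1]{SH}: for no $\gamma>0$ can \textsc{3SAT} with $s$ variables and clauses be solved in time $2^{\OO(s^{1-\gamma})}$.

\begin{theorem}\label{thm:eps}
Let $r\ge1$ be fixed. Suppose that an algorithm finds a $(1+\eps)$-approximation of rank at most $R(\eps)$ in time $f(\eps)(mn)^{\OO(1)}$.
\begin{itemize}
\item[(a)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, the function $R(\eps)$ is unbounded as $\eps\to0$.
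\item[(b)] Let $0<\delta<1$. If $K$-\textsc{Clique} on $N$-vertex graphs has no algorithm with running time $g(K)N^{\OO(K^\delta)}$, then $R(\eps)>2^{-16}\delta\cdot2^r\log(1/\eps)$ for arbitrarily small values of $\eps$.
\item[(c)] If SH holds and $f(\eps)=2^{(1/\eps)^{\OO(1)}}$, then $R(\eps)>2^{-17}\cdot2^r\log(1/\eps)$ for arbitrarily small values of $\eps$.
\end{itemize}
\end{theorem}

Our reductions are deterministic, and they also exclude randomized algorithms under the randomized forms of the hypotheses. Up to a constant factor, either of the two ranks is enough to remove \emph{both} parameters from the exponent.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that, given $\bfA$, $r$, and $\eps$, runs in time $2^{(2^r/\eps)^{\OO(1)}}(mn)^{\OO(1)}$ and finds a $(1+\eps)$-approximation of rank at most
\[
\min\bigl\{\,r\lceil400/\eps^2\rceil,\ (2^r-1)\lceil\log(9/\eps)\rceil\,\bigr\}.
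\]
\end{theorem}

Thus, under the stated hypotheses, the output rank needed is $\Theta(r/\eps^2)$ when $r\to\infty$ with $\eps$ fixed, and $\Theta(2^r\log(1/\eps))$ when $\eps\to0$ with $r$ fixed. The hidden constants depend on neither $r$ nor $\eps$. We do not claim that Theorem~\ref{thm:alg} is optimal when the two parameters vary together.

\paragraph*{Related work.}
The case $r=1$ contains binary \textsc{Closest String}. For that problem Li, Ma, and Wang~\cite{LMW} gave an approximation scheme, and Ma and Sun~\cite{MS} reduced its exponent to $\OO(\eps^{-2})$. The earlier lower bound closest to ours is due to Cygan, Lokshtanov, Pilipczuk, Pilipczuk, and Saurabh~\cite{CLPPS}: there is no scheme with running time $f(\eps)(mn)^{\OO(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$. As observed in~\cite{FGPS}, this carries over to output rank exactly one. Theorem~\ref{thm:eps}(a) extends it to every constant output rank. We know of no earlier lower bound for the column-sum norm that allows extra rank. The finer bound in~\cite{CLPPS} is stated under the Exponential Time Hypothesis, which was refuted in 2026 (see the account in~\cite{SH}). We do not use that hypothesis.

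If the errors of the columns are added up, then both parameters can be removed from the exponent with no extra rank~\cite{Ban,FGLPS}. For entrywise objectives, extra rank has been used to obtain still faster algorithms~\cite{BKW,VVWZ}. Our results show that the column-sum norm behaves differently.

\paragraph*{Our approach.}
The $\ell_1$ distance to a binary vector is an affine function on $[0,1]^m$. Hence a set of binary centers serves each column at least as well as any point of its convex hull does. Extra rank therefore buys \emph{fractional} centers. On the other hand, a row of a matrix of rank $R$ is described by $R$ bits. So the question is how many bits per row it takes to describe fractional centers. The rows of a fractional solution lie in a simplex with $2^r$ vertices, and our two bounds are the familiar estimates for the metric entropy of a simplex, by sampling~\cite{Pisier} and by volume; see~\cite{Schutt}. Theorem~\ref{thm:alg} follows by computing fractional centers and rounding them in these two ways.

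The lower bounds need more. We must build instances that have a solution of rank $r$ when a clique exists, and in which otherwise \emph{all} good fractional solutions have high entropy. We do this in three steps.

\medskip\noindent\textbf{Step 1: Encoding.}
We start from an intermediate problem.

\begin{definition}
A \emph{system} consists of a finite set $I$ of positions and a list of \emph{constraints} $(J,C)$, where $J\subseteq I$ and $\emptyset\ne C\subseteq\{\pm1\}^J$. A binary matrix with rows indexed by $I$ \emph{satisfies} the system if for every constraint $(J,C)$ it has a column $w$ with $((-1)^{w_i})_{i\in J}\in C$.
\end{definition}

The next lemma turns a system into a matrix for which extra rank buys nothing beyond convex combinations. As in~\cite{CLPPS}, we list all strings on a short block of positions and use additional positions to equalize distances.

\begin{restatable}{lemma}{lemencode}\label{lem:encode}
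Given a system, an integer $R\ge0$, and $\eps$ with $|I|>2^R/\eps^2$, one can construct a binary matrix $\bfA$ with the following properties, where $d=2|I|$. The running time is polynomial in $|I|$, $2^R$, and $\sum_{(J,C)}2^{|J|}$.
\begin{itemize}
\item[(i)] If a matrix of rank at most $r$ satisfies the system, then $\opt_r(\bfA)\le d$.
\item[(ii)] If $\opt_R(\bfA)\le(1+\eps)d$, then there are a map $Z\colon I\to\{0,1\}^{2R}$ and a set $V\subseteq[-1,1]^I$ of at most $2^R$ vectors, each constant on the fibers of $Z$, such that for every constraint $(J,C)$,
\[
\min_{q\in\conv V,\ c\in\conv C}\bigl\|q|_J-c\bigr\|_1\le3\eps|I|+\sqrt{2|J|}\bigl(\sqrt R+\sqrt{\ln|C|}\bigr).
\]
\end{itemize}
\end{restatable}

\noindent\textbf{Step 2: Fixed $\eps$.}
A \emph{2CSP} has $K$ variables over a domain $\Sigma$ of size $N$, and relations $E_{ij}\subseteq\Sigma^2$ for some pairs $(i,j)$ of variables. It is \emph{$L$-list satisfiable} if each variable $i$ can be given a list $\Lambda_i$ of at most $L$ values so that every $E_{ij}$ meets $\Lambda_i\times\Lambda_j$. We use the following theorem of Guruswami, Ren, and Sandeep, which builds on work of Barto and Kozik~\cite{BK}.

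\begin{proposition}[{\cite[Theorem~14]{GRS}}]\label{prop:baby}
For every fixed $L$ there is a polynomial-time reduction between 2CSPs that maps satisfiable instances to satisfiable ones, and unsatisfiable instances to ones that are not $L$-list satisfiable. The new number of variables is bounded by a polynomial in the old one.
\end{proposition}

We first encode an assignment by the Hadamard code, as in the inapproximability proofs for \textsc{Clique} in~\cite{Lin,CFLL}. For each symbol of the encoding, every row receives a table of $t=\Theta(\eps^{-2})$ vectors of length $r_0$, and the value of the symbol selects one of them. An intended solution pays $r_0$ bits per symbol. If the 2CSP is not list satisfiable, then for a constant fraction of the symbols a solution has to put weight on the average of the whole table. A Fourier argument shows that this costs $\Omega(tr_0)$ bits for each such symbol.

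\begin{restatable}{lemma}{lemfixedeps}\label{lem:fixedeps}
For every fixed $\eps\le1/209$ there are integers $r_0$ and $L$ with the following property. Given a 2CSP with nonempty relations and an integer $r\ge2^{K+6}r_0$, one can construct $\bfA$ and $d$ in time $f(r)N^{\OO(1)}$ such that, for $R=\lfloor2^{-31}r/\eps^2\rfloor$,
\begin{itemize}
\item[(i)] if the 2CSP is satisfiable, then $\opt_r(\bfA)\le d$;
\item[(ii)] if it is not $L^2$-list satisfiable, then $\opt_R(\bfA)>(1+\eps)d$.
\end{itemize}
\end{restatable}

\noindent\textbf{Step 3: Fixed $r$.}
Here we encode a clique by a polynomial of low degree and compare its restrictions to planes, in the manner of Raz and Safra~\cite{RS}. A fractional center gives each plane a distribution on polynomials. If these distributions have noticeable collision probability at every point, we can read off a clique. Otherwise the center is close to the mean of the words that encode the vertices. We arrange for the rows of these means to run through a fine grid of dimension $2^r-1$.

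\begin{restatable}{lemma}{lemfixedr}\label{lem:fixedr}
Let $r\ge1$ be fixed. Let $L$ be a sufficiently large integer (in terms of $r$ only), let $\nu\ge2$ and $2\le K\le\binom{\nu+L}{\nu}$, and put $\eps=L^{-21\nu}$ and $R=\lfloor2^{r-3}\log L\rfloor$. Given a graph $G$ on $N$ vertices, in time $2^{L^{\OO(\nu)}}N^{\OO(L^{350})}$ one can either conclude that $G$ has no $K$-clique, or construct $\bfA$ and $d$ such that
\begin{itemize}
\item[(i)] if $G$ has a $K$-clique, then $\opt_r(\bfA)\le d$;
\item[(ii)] otherwise, $\opt_R(\bfA)>(1+\eps)d$.
\end{itemize}
\end{restatable}

\paragraph*{Putting together.}
In Lemmata~\ref{lem:fixedeps} and~\ref{lem:fixedr}, a $(1+\eps)$-approximation of rank at most $R$ tells the two cases apart: we compare its error with $(1+\eps)d$.

Consider Theorem~\ref{thm:r}. If $\eps>1/209$, then the permitted rank is less than $r$, and the $r\times r$ identity matrix has no such approximation. Otherwise, write an instance of \textsc{Clique} as a 2CSP and apply Proposition~\ref{prop:baby} with list size $L^2$. If some relation is empty, there is no clique. If not, apply Lemma~\ref{lem:fixedeps} with the least admissible $r$ in the range where the algorithm works. This is a fixed-parameter algorithm for \textsc{Clique}.

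For Theorem~\ref{thm:eps}(a), suppose that $R(\eps)$ is bounded for small $\eps$. Apply Lemma~\ref{lem:fixedr} with $\nu=K$ and a constant $L$ for which $\lfloor2^{r-3}\log L\rfloor$ exceeds the bound. Again we get a fixed-parameter algorithm for \textsc{Clique}.

For (b), suppose that the inequality fails for all small $\eps$. Put $\nu=\lceil350/\delta\rceil$, and let $L$ be the larger of $\nu\lceil K^{1/\nu}\rceil$ and a sufficiently large constant. Then $\binom{\nu+L}{\nu}\ge(L/\nu)^\nu\ge K$ and $L^{350}=\OO(K^\delta)$. Moreover,
\[
2^{r-3}\log L=\frac{2^r\log(1/\eps)}{168\nu}\ge2^{-16}\delta\cdot2^r\log(1/\eps).
\]
So Lemma~\ref{lem:fixedr} solves $K$-\textsc{Clique} in time $g(K)N^{\OO(K^\delta)}$.

If (c) fails, the same argument with $\delta=1/2$ solves $K$-\textsc{Clique} in time $2^{\OO(K^b)}N^{\OO(\sqrt K)}$ for a constant $b\ge1$. Split the clauses of a \textsc{3SAT} formula of size $s$ evenly into $K=\lceil s^{1/(2b)}\rceil$ groups. Take the satisfying partial assignments of each group as vertices, and join consistent assignments of different groups. Then $N\le K8^{\lceil s/K\rceil}$, and satisfiability is decided in time $2^{\OO(s^{1-1/(4b)})}$, contrary to SH.

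\medskip
Sections~\ref{sec:encode}--\ref{sec:fixedr} contain the proofs of the three lemmata, and Section~\ref{sec:alg} the proof of Theorem~\ref{thm:alg}. Section~\ref{sec:app} treats Boolean rank and \textsc{Closest String}. We write $[t]=\{1,\dots,t\}$, $d_H$ for the Hamming distance, and $\chi_\lambda(u)=(-1)^{\lambda\cdot u}$ for binary vectors $\lambda$ and $u$. Expectations over finite sets are uniform.

\section{Proof of Lemma~\ref{lem:encode}}\label{sec:encode}

\lemencode*

\begin{proof}
The matrix $\bfA$ has two \emph{main} rows $(i,1)$ and $(i,2)$ for every $i\in I$. In these rows we write the entries $0$ and $1$ as $+1$ and $-1$. Let $S$ be a list of at most $2|I|$ vectors in $\{\pm1\}^I$ with $\E_{s\in S}\,s_is_j=0$ for $i\ne j$. The rows of a Sylvester--Hadamard matrix, cut to length $|I|$, will do.

For every constraint $(J,C)$ and every $x\in\{\pm1\}^J$, let $b(x)=\min_{c\in C}\ip xc$. For every $s\in S$ we create $2^R(4|I|+2)$ columns. In rows $(i,1),(i,2)$ each of them has the entries $(x_i,x_i)$ if $i\in J$, and $(s_i,-s_i)$ otherwise. Each of them also gets $|I|+b(x)\ge0$ \emph{private} rows, in which it has ones and all other columns have zeros. The bound on the running time is clear.

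Let $\beta$ be any column vector, with main entries $(\beta_{i,1},\beta_{i,2})$. Put $v_i=(\beta_{i,1}+\beta_{i,2})/2$ and $v'_i=(\beta_{i,1}-\beta_{i,2})/2$. In the main rows, the distance from $\beta$ to a column created for $(J,C)$, $x$, and $s$ equals
\begin{equation}\label{eq:main}
|I|-\ip x{v|_J}-\sum_{i\notin J}s_iv'_i.
\end{equation}

For (i), approximate this column by the column $w$ that satisfies $(J,C)$, with each entry doubled and with zeros in all private rows. Then $v'=0$ and $v|_J\in C$, so the distance is at most $(|I|-b(x))+(|I|+b(x))=d$. The resulting matrix has rank at most $r$.

For (ii), let $\bfB$ have rank at most $R$ and error at most $(1+\eps)d\le4|I|$. It has at most $2^R$ distinct rows and at most $2^R$ distinct columns. Name its distinct rows by strings of $R$ bits, and let $Z(i)$ consist of the names of rows $(i,1)$ and $(i,2)$. Let $V$ consist of the vectors $v$ obtained from the columns $\beta$ of $\bfB$. These are constant on the fibers of $Z$.

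Fix $(J,C)$ and $x$. For each column of $\bfB$, the last sum in~\eqref{eq:main} has second moment at most $|I|$ over $s\in S$. It therefore exceeds $\eps|I|$ with probability at most $1/(\eps^2|I|)<2^{-R}$. Choose $s$ for which this happens for no column. Among the columns created for $(J,C)$, $x$, and $s$, at least $4|I|+2$ are approximated by the same vector $\beta$. Since $\beta$ is within distance $4|I|$ of the first of them, it has at most $4|I|$ ones in the private rows of the others. So it is zero in all private rows of one of them. For that column, \eqref{eq:main} gives $2|I|+b(x)-\ip x{v|_J}-\eps|I|\le(1+\eps)d$. Hence
\begin{equation}\label{eq:test}
\min_{c\in C}\ip xc-\max_{v\in V}\ip x{v|_J}\le3\eps|I|\qquad\text{for all }x\in\{\pm1\}^J.
\end{equation}

Now let $y\in[-1,1]^J$, and let $x$ have independent $\pm1$ coordinates with mean $y$. By Hoeffding's lemma and the maximal inequality for subgaussian variables, $\E\max_{w\in W}\ip{x-y}w\le\sqrt{2|J|\ln|W|}$ for every finite $W\subseteq[-1,1]^J$. Apply this to $V|_J$ and to $-C$, and take expectations in~\eqref{eq:test}. We obtain
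\[
\min_{c\in C}\ip yc-\max_{v\in V}\ip y{v|_J}\le3\eps|I|+\sqrt{2|J|}\bigl(\sqrt R+\sqrt{\ln|C|}\bigr).
\]
By the minimax theorem, the maximum of the left-hand side over $y$ is the $\ell_1$ distance between $\conv V|_J$ and $\conv C$.
\end{proof}

\section{Proof of Lemma~\ref{lem:fixedeps}}\label{sec:fixedeps}

We need a family of selector functions on $\OO(\log N)$ positions such that a few bits per position can depend on only a few selectors. For maps $\sigma\colon\Omega\to[t]$ and $Y\colon\Omega\to\mathcal Y$, define
\[
\dep(\sigma;Y)=\max_{\varphi\colon\mathcal Y\times[t]\to[-1,1]}\ \E_{\omega\in\Omega}\Bigl[\varphi(Y(\omega),\sigma(\omega))-\E_{s\in[t]}\,\varphi(Y(\omega),s)\Bigr].
\]
This number lies in $[0,2]$, and the maximum is attained by a function with values $\pm1$.

\begin{lemma}\label{lem:select}
Fix integers $t,\beta\ge1$ and a rational $\eta\in(0,1)$. Put $L_0=\lceil16\beta/\eta^2\rceil$ and $L=\lceil20L_0/\eta\rceil$. Given finite sets $\Gamma$, $\mathcal U$, $\Sigma$ with $|\Gamma|=P$ and $|\Sigma|=N\ge2$, one can construct in time $f(P,|\mathcal U|)N^{\OO(1)}$
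\begin{itemize}
\item a set $\Omega$ with $64\eta^{-2}\ln N\le|\Omega|\le\OO(\log N)+f(P,|\mathcal U|)$,
\item a map $U\colon\Omega\to\mathcal U$ that takes every value equally often, and
\item maps $\sigma_{\rho,a}\colon\Omega\to[t]$ for $\rho\in\Gamma$ and $a\in\Sigma$,
\end{itemize}
such that for every $Z\colon\Omega\to\{0,1\}^{\beta P}$, at most $P/4$ of the lists
\[
\Lambda_\rho=\{a\in\Sigma:\dep(\sigma_{\rho,a};(Z,U))>\eta\},\qquad\rho\in\Gamma,
\]
have more than $L$ elements. The hidden constants depend only on $t$, $\beta$, and $\eta$.
\end{lemma}

\begin{proof}
We concatenate two codes. Let $M=2^{t|\mathcal U|2^{\beta P}}$ and $Q=\max\{PM,2^{2L^2}\}$. Let $m_0$ be the least multiple of $|\mathcal U|$ with $m_0\ge32\eta^{-2}\ln Q$. Since $\ln Q\ge|\mathcal U|$, we have $m_0\le33\eta^{-2}\ln Q$. Fix $U_0\colon[m_0]\to\mathcal U$ that takes every value equally often.

Choose independent uniformly random maps $\tau_{\rho,b}\colon[m_0]\to[t]$ for $\rho\in\Gamma$ and $b\in[Q]$. Call $(\rho,b)$ \emph{dependent} for $Z_0\colon[m_0]\to\{0,1\}^{\beta P}$ if $\dep(\tau_{\rho,b};(Z_0,U_0))>\eta/2$. There are $M$ sign functions $\varphi$, so for a fixed $Z_0$ this has probability at most $Me^{-\eta^2m_0/8}$ by Hoeffding's inequality. As $PQM\le Q^2\le e^{\eta^2m_0/16}$, the probability that some $Z_0$ has $L_0P$ dependent pairs is at most
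\[
2^{\beta Pm_0}\bigl(PQMe^{-\eta^2m_0/8}\bigr)^{L_0P}\le(2/e)^{\beta Pm_0}<1.
\]
By exhaustive search we find maps for which every $Z_0$ has fewer than $L_0P$ dependent pairs.

Next let $\gamma=L^{-2}$ and $\ell=\lceil2\ln N/(\gamma\ln Q)\rceil$. At most $2^\ell Q^{(1-\gamma)\ell}\le Q^{(1-\gamma/2)\ell}\le Q^\ell/N$ words of $[Q]^\ell$ agree with a given word in more than $\gamma\ell$ places. So we can greedily choose words $w(a)$, $a\in\Sigma$, any two of which agree in at most $\gamma\ell$ places. This takes time polynomial in $Q^\ell\le QN^{2/\gamma}$. Put
\[
\Omega=[\ell]\times[m_0],\qquad U(j,i)=U_0(i),\qquad\sigma_{\rho,a}(j,i)=\tau_{\rho,w(a)_j}(i).
\]
The bounds on $|\Omega|$ follow from those on $m_0$.

Given $Z$, let $S_\rho$ be the set of all $(j,b)$ such that $(\rho,b)$ is dependent for $Z(j,\cdot)$. Then $\sum_\rho|S_\rho|<L_0P\ell$, so $|S_\rho|\le4L_0\ell$ for all but at most $P/4$ indices $\rho$. The dependence on $\Omega$ is at most the average of the dependences on the $\ell$ blocks. Hence, if $a\in\Lambda_\rho$, then $(j,w(a)_j)\in S_\rho$ for more than $\eta\ell/4$ indices $j$. If $\Lambda_\rho$ contains $L$ elements, inclusion--exclusion gives $|S_\rho|\ge L\eta\ell/4-\binom L2\gamma\ell>4L_0\ell$. The lemma follows.
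\end{proof}

\lemfixedeps*

\begin{proof}
Let
\[
t=\lfloor(209\eps)^{-2}\rfloor,\qquad\eta=\frac{\eps}{(t+1)2^t+5},\qquad\beta=tr_0,
\]
and let $L$ be as in Lemma~\ref{lem:select}. Since $L$ grows linearly with $r_0$, we can fix $r_0\ge48$ so that
\begin{equation}\label{eq:r0}
2^t(L+1)\eta^{-3}\le2^{r_0/2}.
\end{equation}
Let $P$ be the largest power of two with $4Pr_0\le r$. Then $P\ge2^{K+4}$. From $r<8Pr_0$ and $\eps^{-2}<2^{17}t$ we get
\begin{equation}\label{eq:budget}
8R\le r_0tP/256.
\end{equation}
By adding unused values, we may assume that $\Sigma$ is a vector space over $\GF$ and that $\ln N>2^R/\eps^2$.

\paragraph*{Construction.}
The elements of $\Gamma=\GF^{\log P}$ are called \emph{points}, and $e_1,\dots,e_K$ are the first $K$ unit vectors. For every relation $E_{ij}$ and all $\rho,\rho'\in\Gamma$ we have a \emph{check}. Its points and its set of accepted tuples are
\[
(\rho_1,\rho_2,\rho_3,\rho_4)=(\rho,\rho+e_i,\rho',\rho'+e_j),\qquad
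T=\{a\in\Sigma^4:(a_1+a_2,a_3+a_4)\in E_{ij}\}.
\]
Apply Lemma~\ref{lem:select} with $\mathcal U=(\GF^{r_0})^{\Gamma\times[t]}$, and write $U(\omega)=(u_{\rho,s}(\omega))_{\rho,s}$. For a uniformly random $\omega$, the vectors $u_{\rho,s}(\omega)$ are independent and uniform. For $\lambda\in\GF^{r_0}$, define
\[
c_{\rho,a,\lambda}(\omega)=\chi_\lambda\bigl(u_{\rho,\sigma_{\rho,a}(\omega)}(\omega)\bigr).
\]
Our system has positions $I=[4]\times\Omega$. For every check and every $\lambda$ it has the constraint $(I,C)$ with
\[
C=\{(c_{\rho_1,a_1,\lambda},\dots,c_{\rho_4,a_4,\lambda}):a\in T\}.
\]
Lemma~\ref{lem:encode} now gives $\bfA$ and $d$. Since $2^{|I|}\le f(r)N^{\OO(1)}$, the running time is as claimed.

\paragraph*{Proof of (i).}
Let $(y_1,\dots,y_K)$ be a satisfying assignment. The values $a(\rho)=\sum_{i\le K}\rho[i]\,y_i$ are accepted by all checks. Fix $\rho$ and $h\in[4]$. As $\lambda$ varies, the binary vectors that represent $c_{\rho,a(\rho),\lambda}$ on $\{h\}\times\Omega$ and vanish elsewhere form a subspace of dimension at most $r_0$. The sum of these $4P$ subspaces has dimension at most $r$, and the matrix of all its vectors satisfies the system.

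\paragraph*{Proof of (ii).}
Suppose that the 2CSP is not $L^2$-list satisfiable, but $\opt_R(\bfA)\le(1+\eps)d$. Take $V$ and the map from Lemma~\ref{lem:encode}(ii), and join the values of this map at $(1,\omega),\dots,(4,\omega)$ into one string $Z(\omega)\in\{0,1\}^{8R}$. We have $|C|\le N^4$, $R\le\ln N$, and $|\Omega|\ge64\eta^{-2}\ln N$. So the bound in Lemma~\ref{lem:encode}(ii) is at most $(12\eps+2\eta)|\Omega|$. By~\eqref{eq:budget}, $8R\le\beta P$, and Lemma~\ref{lem:select} gives lists $\Lambda_\rho$ for $Z$. Call a check \emph{violated} if $T$ does not meet $\Lambda_{\rho_1}\times\dots\times\Lambda_{\rho_4}$.

\begin{claim}
There are $P/16$ violated checks, no two of which share a point.
\end{claim}
\begin{proof}
Otherwise, delete the points of a maximal family of such checks, and the points whose lists have more than $L$ elements. Fewer than $P/2$ points are deleted, and no check on the remaining points is violated. For every $i\in[K]$, the $P/2$ pairs $\{\rho,\rho+e_i\}$ partition $\Gamma$, so one of them remains intact. Give variable $i$ the list $\Lambda_\rho+\Lambda_{\rho+e_i}$. These lists have size at most $L^2$ and satisfy every relation, a contradiction.
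\end{proof}

Consider one of these checks. For each $\lambda$, Lemma~\ref{lem:encode}(ii) gives a vector of $\conv V$ and a distribution on $T$. Every tuple of $T$ has an entry outside the corresponding list. So for some $h\in[4]$, the $h$th entry lies outside $\Lambda_{\rho_h}$ with probability at least $1/4$ on average over $\lambda$. We keep the point $\rho_h$ and restrict everything to $\{h\}\times\Omega$.

This yields a set $\Gamma'$ of $P/16$ points. For each $\rho\in\Gamma'$ we have a function $q_\rho(z,\lambda)\in[-1,1]$, taken to be zero for $z$ outside the image of $Z$, and for each $\lambda$ a distribution $(\theta_{\rho,a}(\lambda))_{a\in\Sigma}$, such that
\begin{equation}\label{eq:close}
\E_{\omega,\lambda}\Bigl|\sum_a\theta_{\rho,a}(\lambda)c_{\rho,a,\lambda}(\omega)-q_\rho(Z(\omega),\lambda)\Bigr|\le12\eps+2\eta,
\qquad
\E_\lambda\sum_{a\notin\Lambda_\rho}\theta_{\rho,a}(\lambda)\ge\frac14.
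\end{equation}

For a real function $\psi$ of $\lambda$, let $\widehat\psi(u)=\E_\lambda\psi(\lambda)\chi_\lambda(u)$. Let $W_{\rho,z}$ be the set of all $u$ at which the Fourier coefficient of $q_\rho(z,\cdot)$ exceeds $\eta$ in absolute value. By Parseval's identity, $|W_{\rho,z}|\le\eta^{-2}$. Given a table $(u_{\rho,s})\in\mathcal U$, we say that $z$ \emph{exposes} $(\rho,s)\in\Gamma'\times[t]$ if
\[
u_{\rho,s}\in W_{\rho,z}+\operatorname{span}(u_{\rho,1},\dots,u_{\rho,s-1}).
\]
Let $H_\rho(\omega)$ be the set of all $s$ such that $Z(\omega)$ does not expose $(\rho,s)$ in the table $U(\omega)$.

\begin{claim}
Some $\rho\in\Gamma'$ has $\E_\omega|H_\rho(\omega)|\ge t/2$.
\end{claim}
\begin{proof}
There are $n_0=tP/16$ pairs $(\rho,s)$. Fix $z$ and reveal a uniformly random table in order of increasing $s$. By~\eqref{eq:r0}, each pair is exposed with conditional probability at most $2^t\eta^{-2}2^{-r_0}\le2^{-r_0/2}$. By~\eqref{eq:budget}, there are at most $2^{r_0n_0/16}$ strings $z$. So the probability that some $z$ exposes at least $n_0/4$ pairs is at most
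\[
2^{r_0n_0/16}\cdot2^{n_0}\cdot2^{-r_0n_0/8}\le2^{-2n_0}\le\tfrac14.
\]
Thus on average $Z(\omega)$ exposes at most half of the pairs.
\end{proof}

Fix this $\rho$ and drop it from the notation. We contradict~\eqref{eq:close} by testing it against the majority of the characters that are not exposed:
\[
x(\omega,\lambda)=\sgn\sum_{s\in H(\omega)}\chi_\lambda(u_s(\omega)),\qquad\text{where }\sgn0=0.
\]
For a fixed $\omega$, expand $\sgn\sum_{s\in H}y_s=\sum_{S\subseteq H}\gamma_S\prod_{s\in S}y_s$ on $\{\pm1\}^H$. Then $\gamma_\emptyset=0$, $|\gamma_S|\le1$, and $\gamma_{\{s\}}\ge0$. By H\"older's inequality and the fourth moment of a sum of random signs,
\begin{equation}\label{eq:khin}
\sum_{s\in H}\gamma_{\{s\}}=\E_y\Bigl|\sum_{s\in H}y_s\Bigr|\ge\sqrt{|H|/3}\ge\frac{|H|}{2\sqrt t}.
\end{equation}
With $u_S=\sum_{s\in S}u_s$, we have $x=\sum_S\gamma_S\chi_\lambda(u_S)$. If $\emptyset\ne S\subseteq H$, then $u_S\notin W_{Z(\omega)}$, since otherwise the largest element of $S$ would be exposed. Therefore
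\begin{equation}\label{eq:xq}
\E_{\omega,\lambda}\bigl[x(\omega,\lambda)\,q(Z(\omega),\lambda)\bigr]\le2^t\eta.
\end{equation}

It remains to bound the correlation of $x$ with $\sum_a\theta_ac_{a,\lambda}$ from below. Put
\[
\alpha(\lambda)=\sum_{a\notin\Lambda}\theta_a(\lambda),\qquad
w_s(\omega,\lambda)=\frac{\alpha(\lambda)}t+\sum_{a\in\Lambda:\ \sigma_a(\omega)=s}\theta_a(\lambda).
\]
The weights $w_s$ are nonnegative and sum to one. For fixed $\lambda$, the product $x\,\chi_\lambda(u_s)$ is a function of $Z(\omega)$, $U(\omega)$, and $s$. So for $a\notin\Lambda$, replacing $\sigma_a(\omega)$ by a uniform index changes $\E_\omega[x\,c_{a,\lambda}]$ by at most $\eta$. This gives
\begin{equation}\label{eq:replace}
\E_{\omega,\lambda}\Bigl[x\sum_a\theta_ac_{a,\lambda}\Bigr]\ge\E_\omega\Psi(\omega)-\eta,
\quad\text{where}\quad
\Psi(\omega)=\E_\lambda\Bigl[x\sum_{s\in[t]}w_s\chi_\lambda(u_s)\Bigr].
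\end{equation}

Let $D=\{u:|\widehat\alpha(u)|+\sum_{a\in\Lambda}|\widehat\theta_a(u)|>\eta\}$. We need $|\Lambda|\le L$ to bound its size. This can be arranged: the proof of the first claim applies word for word to violated checks all of whose points have lists of size at most $L$, and we choose the $P/16$ checks among those. The Cauchy--Schwarz inequality and Parseval's identity then give
\[
\eta^2|D|\le(L+1)\,\E_\lambda\Bigl[\alpha^2+\sum_{a\in\Lambda}\theta_a^2\Bigr]\le L+1.
\]
Call $\omega$ \emph{generic} if $u_S(\omega)\notin D$ for all nonempty $S\subseteq[t]$. By~\eqref{eq:r0}, this fails with probability at most $2^t|D|2^{-r_0}\le\eta$. Now expand
\[
\Psi(\omega)=\sum_{S\subseteq H}\sum_{s\in[t]}\gamma_S\,\widehat w_s(u_S+u_s),
\]
where the transform is taken in $\lambda$. The terms with $S=\{s\}$ have $\widehat w_s(0)\ge1/(4t)$ by~\eqref{eq:close}. If $\omega$ is generic, every other term is at most $\eta$ in absolute value. Hence~\eqref{eq:khin} gives $\Psi(\omega)\ge|H(\omega)|/(8t^{3/2})-t2^t\eta$ for generic $\omega$. For the remaining $\omega$ we have $\Psi(\omega)\ge-1\ge|H(\omega)|/(8t^{3/2})-2$. Thus
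\[
\E_\omega\Psi(\omega)\ge\frac1{16\sqrt t}-t2^t\eta-2\eta.
\]
Since $|x|\le1$, this and \eqref{eq:close}, \eqref{eq:xq}, \eqref{eq:replace} imply
\[
\frac1{16\sqrt t}\le12\eps+\bigl((t+1)2^t+5\bigr)\eta=13\eps.
\]
But $1/(16\sqrt t)\ge209\eps/16>13\eps$, a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:fixedr}}\label{sec:fixedr}

\lemfixedr*

\begin{proof}
Let $F$ be a prime field with $L^{13}\le|F|\le2L^{13}$, and put
\[
k=2^r,\qquad\eta=L^{-12},\qquad\xi=L^{-13}/2,\qquad D=L^{80}.
\]
By adding isolated vertices, we may assume that the vertex set is $\Sigma=F^h$ and that $\ln N\ge L^{k+42\nu}$. The cost of this is covered by the factor $2^{L^{\OO(\nu)}}$. In this proof $\lambda$ ranges over the $k-1$ nonzero vectors of $\{0,1\}^r$.

\paragraph*{Words for the vertices.}
Consider the grid $\mathcal G=\{jL^{-2}:j\in[L]\}^{k-1}$, with coordinates indexed by $\lambda$. We use three of its properties. Distinct points differ by at least $L^{-2}$ in some coordinate. All coordinates have absolute value at most $1-1/L$. Finally, every $p\in\mathcal G$ equals $(\E_{u\sim\mu}\chi_\lambda(u))_\lambda$ for a distribution $\mu$ on $\{0,1\}^r$, namely $\mu(u)=(1+\sum_\lambda p_\lambda\chi_\lambda(u))/k$.

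Let $|\Omega|$ be the least multiple of $L^{k-1}$ that is at least $L^{240}\ln N$, and let $p\colon\Omega\to\mathcal G$ take every value equally often. Put $s_\lambda=\E_\omega[1-p_\lambda(\omega)^2]\in[1/L,1]$. We choose words $u_a\colon\Omega\to\{0,1\}^r$, $a\in\Sigma$, such that the functions $e_{a,\lambda}(\omega)=\chi_\lambda(u_a(\omega))-p_\lambda(\omega)$ are nearly orthogonal:
\begin{equation}\label{eq:orth}
\bigl|\E_\omega[e_{a,\lambda}e_{b,\lambda}]-s_\lambda\mathbf 1_{a=b}\bigr|\le\eta/L\qquad\text{for all }a,b,\lambda.
\end{equation}
The words are chosen one at a time. If each entry $u_a(\omega)$ of the next word is drawn independently from the distribution for $p(\omega)$, then by Hoeffding's inequality some new condition fails with probability at most $2kN\exp(-|\Omega|L^{-26}/8)<1$. So a suitable word is found by trying all $k^{|\Omega|}$ candidates.

\paragraph*{Construction.}
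The polynomials of total degree at most $L$ form a space of functions on $F^\nu$ of dimension $\binom{\nu+L}{\nu}\ge K$. By Gaussian elimination we find points $z_1,\dots,z_K\in F^\nu$ at which they can take arbitrary values. For an affine plane $\Pi\subseteq F^\nu$, call a map $\phi\colon\Pi\to\Sigma$ \emph{legal} if its coordinates are polynomials of degree at most $L$, and $\phi(z_i)$ is adjacent to $\phi(z_j)$ whenever $z_i,z_j\in\Pi$ and $i\ne j$. By the Schwartz--Zippel lemma, two legal maps either coincide on $\Pi$ or agree on at most an $\eta$ fraction of it. The same holds on every line of $\Pi$.

Our system has positions $I=F^\nu\times\Omega$. It has a constraint for every $\lambda$ and every nonempty family of at most $D$ planes. If $X$ is the union of these planes, then $J=X\times\Omega$, and $C$ consists of the vectors $(\chi_\lambda(u_{\phi(x)}(\omega)))_{(x,\omega)\in J}$ for all $\phi\colon X\to\Sigma$ that are legal on each plane of the family. Note that $|X|\le4L^{106}$ and $|J|\le8L^{346}\ln N$.

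If $G$ has a $K$-clique, interpolate it at $z_1,\dots,z_K$ by a map $\phi\colon F^\nu\to\Sigma$ of degree at most $L$. This map is legal on every plane. The matrix with entry $\lambda\cdot u_{\phi(x)}(\omega)$ in row $(x,\omega)$ and column $\lambda$ has rank at most $r$ and satisfies all constraints. So if some $C$ is empty, we report that there is no clique. Otherwise we obtain $\bfA$ and $d$ from Lemma~\ref{lem:encode}, and (i) holds. There are at most $k|F|^{3\nu D}$ constraints, and the bound on the running time follows.

\paragraph*{Proof of (ii).}
Suppose that $G$ has no $K$-clique, but $\opt_R(\bfA)\le(1+\eps)d$. Take $Z$ and $V$ from Lemma~\ref{lem:encode}(ii). Since $|C|\le N^{|X|}$ and $R\le\ln N$, the bound in that lemma is at most
\begin{equation}\label{eq:xi}
3\eps|F|^\nu|\Omega|+3|X|\sqrt{|\Omega|\ln N}\le(12L^{-16}+12L^{-14})|\Omega|\le\xi|\Omega|.
\end{equation}
Until the last paragraph of the proof, fix $\lambda$ and write $p$, $e_a$, and $s$ for $p_\lambda$, $e_{a,\lambda}$, and $s_\lambda$. Let $C_\Pi$ be the set $C$ for the single plane $\Pi$. Let $\Delta_\Pi(q)$ be the $\ell_1$ distance from $q|_{\Pi\times\Omega}$ to $\conv C_\Pi$, divided by $|\Omega|$. By~\eqref{eq:xi}, for any $D$ planes some $q\in\conv V$ has $\Delta_\Pi(q)\le\xi$ on all of them. We pass to all planes at once by sampling a mixed strategy, as in~\cite{LY}.

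\begin{claim}
Some $q\in\conv V$ has $\Delta_\Pi(q)\le2\xi$ for every plane $\Pi$.
\end{claim}
\begin{proof}
By linear programming duality, $\Delta_\Pi$ is the maximum of finitely many affine functions of the form $q\mapsto(\min_{c\in C_\Pi}\ip yc-\ip y{q|_{\Pi\times\Omega}})/|\Omega|$ with $y\in[-1,1]^{\Pi\times\Omega}$. On $V$ they are bounded by $2|F|^2$ in absolute value. If the claim fails, the minimax theorem gives a distribution on these functions, for all planes together, whose expected value exceeds $2\xi$ at every $v\in V$. Draw $D$ of them independently. At a given $v$, their average is at most $\xi$ with probability at most $\exp(-D\xi^2/(8|F|^4))\le\exp(-L^2/512)<2^{-R}$. So for some outcome the average exceeds $\xi$ on $V$, and hence on $\conv V$. Then no $q\in\conv V$ has $\Delta_\Pi(q)\le\xi$ on all the sampled planes, a contradiction.
\end{proof}

Fix this $q$ and write $q_x=q(x,\cdot)$. Every plane $\Pi$ now carries a distribution $\theta_\Pi$ on legal maps such that for all $x\in\Pi$,
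\begin{equation}\label{eq:point}
\E_\omega\Bigl|q_x-p-\sum_a\theta_{\Pi,x}(a)e_a\Bigr|\le2\xi=\eta/L,
\end{equation}
where $\theta_{\Pi,x}$ is the distribution of $\phi(x)$ for $\phi\sim\theta_\Pi$. Since $|e_a|\le2$, inequalities~\eqref{eq:orth} and~\eqref{eq:point} show that $s\,\theta_{\Pi,x}(a)$ is within $3\eta/L$ of $\E_\omega[(q_x-p)e_a]$. The latter does not depend on $\Pi$. Let $\kappa(\Pi,x)=\sum_a\theta_{\Pi,x}(a)^2$ be the collision probability at $x$. For $x\in\Pi\cap\Pi'$ we obtain
\begin{equation}\label{eq:consistent}
|\theta_{\Pi,x}(a)-\theta_{\Pi',x}(a)|\le6\eta\ \text{ for all }a,\qquad|\kappa(\Pi,x)-\kappa(\Pi',x)|\le12\eta.
\end{equation}
From~\eqref{eq:orth}, \eqref{eq:point}, and the Cauchy--Schwarz inequality we also get
\begin{equation}\label{eq:mean}
\E_\omega|q_x-p|\le\eta+\sqrt{\kappa(\Pi,x)+\eta}.
\end{equation}
Let $\kappa_0=\kappa(\Pi_0,x_0)$ be the smallest of all the numbers $\kappa(\Pi,x)$.

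\begin{claim}
$\kappa_0<10\sqrt\eta$.
\end{claim}
\begin{proof}
Suppose not. Let $\Pi$ contain $x_0$, and draw $\phi,\phi'$ independently from $\theta_\Pi$. Then $\kappa_0\le\E_{x\in\Pi}\kappa(\Pi,x)\le\Pr[\phi=\phi']+\eta$. By~\eqref{eq:consistent}, $\Pr[\phi(x_0)=\phi'(x_0)]\le\kappa_0+12\eta$. Thus
\begin{equation}\label{eq:determine}
\Pr[\phi(x_0)=\phi'(x_0)\text{ and }\phi\ne\phi']\le13\eta.
\end{equation}
Choose $a$ with $\theta_{\Pi_0,x_0}(a)\ge\kappa_0$. By~\eqref{eq:consistent}, $\pi:=\theta_{\Pi,x_0}(a)\ge9\sqrt\eta$. Let $\phi_\Pi$ be the most likely map under $\theta_\Pi$ among those with value $a$ at $x_0$. By~\eqref{eq:determine}, $\pi(\pi-\theta_\Pi(\phi_\Pi))\le13\eta$. So the other maps with value $a$ at $x_0$ have total probability at most $2\sqrt\eta$, and $\theta_\Pi(\phi_\Pi)\ge7\sqrt\eta$.

Let $\Pi$ and $\Pi'$ share a line $\ell$ through $x_0$, and let $\phi\sim\theta_{\Pi'}$. By~\eqref{eq:consistent},
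\[
\Pr\bigl[\phi|_\ell=\phi_\Pi|_\ell\bigr]\ge\E_{x\in\ell}\Pr[\phi(x)=\phi_\Pi(x)]-\eta\ge7\sqrt\eta-7\eta>2\sqrt\eta.
\]
All maps in this event have value $a$ at $x_0$, so $\phi_{\Pi'}$ is one of them. That is, $\phi_\Pi$ and $\phi_{\Pi'}$ agree on $\ell$.

For each $i$ choose a line $\ell_i$ containing $x_0$ and $z_i$. The vertex $a_i=\phi_\Pi(z_i)$ is the same for all planes $\Pi\supseteq\ell_i$. Any two lines $\ell_i,\ell_j$ lie in a common plane $\Pi$, and $\phi_\Pi$ is legal. So $a_1,\dots,a_K$ form a clique, a contradiction.
\end{proof}

For every line $\ell$ through $x_0$ and every plane $\Pi\supseteq\ell$, we now have
\[
\E_{x\in\ell}\kappa(\Pi,x)\le\Pr\bigl[\phi|_\ell=\phi'|_\ell\bigr]+\eta\le\kappa(\Pi,x_0)+\eta\le10\sqrt\eta+13\eta,
\]
where $\phi,\phi'\sim\theta_\Pi$ are independent. By~\eqref{eq:mean} and concavity, $\E_{x\in\ell}\E_\omega|q_x-p|\le4\eta^{1/4}=4L^{-3}$. A random point of a random line through $x_0$ equals any given point with probability at least $1/(2|F|^\nu)$. Hence $\E_{x\in F^\nu}\E_\omega|q_x-p|\le8L^{-3}$.

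Finally, let $\lambda$ vary, and denote the vector $q$ found for it by $q^\lambda$. Summing over $\lambda$, we find a point $x$ with
\[
\E_\omega\sum_\lambda|q^\lambda(x,\omega)-p_\lambda(\omega)|\le8kL^{-3}<L^{-2}/4.
\]
For more than half of all $\omega$ the sum is less than $L^{-2}/2$. For these $\omega$, the string $Z(x,\omega)$ determines all the numbers $q^\lambda(x,\omega)$, and so it determines the grid point $p(\omega)$. More than half of the grid points occur in this way. Therefore $L^{k-1}/2<2^{2R}\le L^{k/4}$, which is false for $k\ge2$ and $L\ge4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

Let $k=2^r$. A solution of rank at most $r$ is given by $\bfU\in\{0,1\}^{m\times r}$, and its \emph{centers} are the vectors $\bfU\lambda$ for the $k$ \emph{labels} $\lambda\in\{0,1\}^r$. A \emph{fractional solution} gives each row $i$ a distribution $\mu_i$ on $\{0,1\}^r$. Its centers $p_\lambda\in[0,1]^m$ are defined by $p_\lambda[i]=\Pr_{u\sim\mu_i}[\lambda\cdot u=1]$. For binary $x,y$ and for $p,p'\in[0,1]^m$, we have
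\begin{equation}\label{eq:anchor}
\|x-p'\|_1-\|x-p\|_1\le\|y-p'\|_1-\|y-p\|_1+2\sqrt{d_H(x,y)}\,\|p-p'\|_2.
\end{equation}
Indeed, only the coordinates with $x_i\ne y_i$ contribute differently to the two differences, each by at most $2|p_i-p'_i|$.

We find fractional centers by branching on violated columns, an idea taken from the core-set algorithm of B\u{a}doiu, Har-Peled, and Indyk~\cite{BHI}.

\begin{lemma}\label{lem:frac}
Given an integer $d\ge1$, in time $k^{\OO(k/\eps^2)}(mn)^{\OO(1)}$ one can either conclude that $\opt_r(\bfA)>d$, or find a fractional solution such that every column is within $\ell_1$ distance $(1+\eps/2)d$ of some center.
\end{lemma}

\begin{proof}
A node of the search tree holds a sequence of pairs $(x,\lambda)$ of a column and a label. The root holds the empty sequence. For each label in use, let $y_\lambda$ be the first column paired with it. At the node we minimize
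\[
\Phi(p)=\sum_{\lambda\text{ in use}}\Bigl(\|p_\lambda-y_\lambda\|_2^2+\frac1d\|p_\lambda-y_\lambda\|_1^2\Bigr)
\]
over the fractional solutions with $\|x-p_\lambda\|_1\le d$ for all pairs of the sequence. All these $\ell_1$ distances are affine in $p$. So $\Phi(p)=\|Tp\|_2^2$ for an affine map $T$, and we have a convex quadratic program with rational data, which is solvable in polynomial time~\cite{KTK}.

If the program is infeasible, we discard the node. If its optimum $p$ serves all columns within $(1+\eps/2)d$, we return $p$. Otherwise we take a column $x$ that is not served and create a child for each of the $k$ pairs $(x,\lambda)$. If $\opt_r(\bfA)\le d$, the branch that follows an optimal solution is never discarded.

To bound the depth, note that the optimal value is at most $2kd$ and does not decrease along a branch. At most $k$ steps introduce a new label. Consider any other step, which adds $(x,\lambda)$ and leads from $p$ to a feasible child with optimum $p'$. The objective is unchanged and the feasible set shrinks, so $\Phi(p')\ge\Phi(p)+\|Tp-Tp'\|_2^2$. Also $d_H(x,y_\lambda)\le2d$. By~\eqref{eq:anchor} and the Cauchy--Schwarz inequality,
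\[
\eps d/2<\|x-p_\lambda\|_1-\|x-p'_\lambda\|_1\le\sqrt{d+8d}\,\|Tp-Tp'\|_2.
\]
The value thus grows by at least $\eps^2d/36$, and the depth is at most $k+72k/\eps^2+1$.
\end{proof}

For small $d$ we adapt the search tree of Gramm, Niedermeier, and Rossmanith~\cite{GNR}.

\begin{lemma}\label{lem:small}
Given an integer $d\ge0$, in time $(k(d+1))^{\OO(k(d+1))}(mn)^{\OO(1)}$ one can find a matrix of rank at most $r$ and error at most $d$, if there is one.
\end{lemma}

\begin{proof}
We keep binary guesses $g_\lambda$ for some of the centers, initially for none. If a column $x$ is at distance more than $d$ from all guesses, we branch on its label $\lambda$. If $g_\lambda$ is undefined, we set $g_\lambda=x$. Otherwise we take $d+1$ positions where $g_\lambda$ and $x$ differ, and branch on which of them to flip in $g_\lambda$. If there is no such column, but for some row $i$ no $u$ satisfies $\lambda\cdot u=g_\lambda[i]$ for all guesses, we branch on which guess to flip in row $i$. When neither rule applies, the vectors $u$ form the rows of a solution $\bfU$.

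Fix a solution with error at most $d$. Charge each undefined guess $d+1$, and each defined guess its distance to the true center. Each rule has a branch that lowers the total charge. So it suffices to search to depth $k(d+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $t=\lceil400/\eps^2\rceil$. We try $d=0,1,\dots,m$, using Lemma~\ref{lem:small} for $d<kt$ and Lemma~\ref{lem:frac} for $d\ge kt$. We stop at the first success, so $d\le\opt_r(\bfA)$. If Lemma~\ref{lem:small} succeeds, we are done.

Otherwise assign each column to a fractional center that serves it. For each label that receives a column, choose one such column $y_\lambda$. Then $\|y_\lambda-p_\lambda\|_1\le2d$, and $d_H(x,y_\lambda)\le4d$ for all columns $x$ with label $\lambda$. We replace $p_\lambda$ by a convex combination $p'_\lambda$ of binary vectors, increasing the distance to each such $x$ by at most $\eps d/2$. Since this distance is affine, one of the binary vectors is within $(1+\eps)d$ of $x$, and we make it the corresponding column of $\bfB$. We use the better of two roundings.

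\paragraph*{Binary expansion.}
Let $s=\lceil\log(9/\eps)\rceil$. Round every coordinate of $p_\lambda$ towards $y_\lambda$ to a multiple of $1/(2^s-1)\le\eps/8$. The distance to $x$ can grow only in the at most $4d$ coordinates where $x$ and $y_\lambda$ differ, so it grows by at most $\eps d/2$. Writing the numerators in binary expresses $p'_\lambda$ as a convex combination of $s$ binary vectors with weights $2^j/(2^s-1)$, $0\le j<s$. Since $p_0=0$, the rank is at most $(k-1)s$.

\paragraph*{Sampling.}
For each row $i$ we choose a tuple of $t$ vectors from $\{0,1\}^r$. The tuples define matrices $\bfU_1,\dots,\bfU_t$, and we let $p'_\lambda$ be the real average of $\bfU_1\lambda,\dots,\bfU_t\lambda$. The rank is then at most $rt$. If the tuple of each row $i$ consists of independent samples from $\mu_i$, then
\[
\E\|y_\lambda-p'_\lambda\|_1=\|y_\lambda-p_\lambda\|_1,\qquad
\E\|p'_\lambda-p_\lambda\|_2^2=\frac1t\sum_ip_\lambda[i](1-p_\lambda[i])\le\frac{2d}t.
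\]
These are at most $2k$ quantities, and each row contributes a number in $[0,1]$ to each of them. Consider the linear program that asks for a distribution on tuples in every row, with the same expectations of these quantities. It is feasible, and it has $mk^t$ nonnegative variables and at most $m+2k$ equations. In a basic solution, all but at most $2k$ rows use a single tuple. Choose arbitrary tuples for the remaining rows. This changes each quantity by at most $2k\le2d/t$. By~\eqref{eq:anchor}, the distance to $x$ grows by at most
\[
\frac{2d}t+2\sqrt{4d}\sqrt{\frac{4d}t}\le\frac{10d}{\sqrt t}\le\frac{\eps d}2.
\]
All steps run within the claimed time.
\end{proof}

\section{Applications}\label{sec:app}

\paragraph*{Boolean rank.}
The scheme of~\cite{FGPS} also works for Boolean rank, where the product $\lambda\cdot u$ means $\bigvee_j(\lambda_j\wedge u_j)$. Two of our theorems extend to this setting.

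\begin{corollary}
Theorems~\ref{thm:eps} and~\ref{thm:alg} remain true if all ranks are Boolean ranks.
\end{corollary}

\begin{proof}
Section~\ref{sec:alg} applies without change. So does Lemma~\ref{lem:encode}, because a matrix of Boolean rank $R$ has at most $2^R$ distinct rows and at most $2^R$ distinct columns. In Lemma~\ref{lem:fixedr} we only need a grid with the three listed properties. For the Boolean product, $(1+\chi_\lambda(u))/2=\prod_{j:\lambda_j=1}(1-u_j)$. These $k$ functions of $u$ are linearly independent, and the one for $\lambda=0$ is constant. So the $k$ points $(\chi_\lambda(u))_{\lambda\ne0}$ are the vertices of a simplex of full dimension in $[-1,1]^{k-1}$. For large $L$, the translate of $\mathcal G$ by the barycenter of this simplex has all three properties.
\end{proof}

The proof of Theorem~\ref{thm:r} relies on the orthogonality of characters, and we leave its Boolean analogue open.

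\paragraph*{Closest String with extra centers.}
Given $n$ binary strings of length $m$, let $d^*$ be the radius of the smallest Hamming ball that contains all of them. How many balls of radius $(1+\eps)d^*$ does an efficient algorithm need to cover them?

\begin{corollary}
A cover by $\lceil\log(9/\eps)\rceil$ balls of radius $(1+\eps)d^*$ can be found in polynomial time. In time $f(\eps)(mn)^{\OO(1)}$, no constant number of such balls can be guaranteed unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the hypothesis of Theorem~\ref{thm:eps}(b), the same holds for $o(\log(1/\eps))$ balls.
\end{corollary}

\begin{proof}
For the algorithm, find $p\in[0,1]^m$ minimizing $\max_x\|x-p\|_1$ by linear programming, and round it by binary expansion as in Section~\ref{sec:alg}. For the lower bounds, use the columns of the matrix from Lemma~\ref{lem:fixedr} with $r=1$. There is only one nonzero label, so the solution built from a clique has a single center, and $d^*\le d$. A cover by $R$ balls gives a matrix of rank at most $R$ whose error is at most their radius. The proofs of Theorem~\ref{thm:eps}(a) and~(b) now apply.
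\end{proof}

\end{document}
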